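# Matching Bounds for Breakdown Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Müller (2013) bounded the finite sample breakdown point of equivariant estimators from above and showed that trimmed estimators attain this bound, both in multivariate regression and in the joint estimation of regression and scale. A short proof of these results is given for arbitrary samples. For the joint estimator, the response is treated as one more column of the design matrix. One family of transformations then gives the upper bound, and one chain of inequalities excludes explosion of the regression estimate as well as explosion and implosion of the scale estimate. Neither $d$-fullness nor a subsequence argument is needed, and the bounds on the contaminated estimates are explicit.

## 1 Introduction

The breakdown point, due to Hampel (1971) and in its finite sample form to Donoho and Huber (1983), is the smallest fraction of bad observations that can make an estimate useless. To show that an estimator is optimal in this respect, one needs an upper bound for all its competitors and an equal lower bound for the estimator itself. The main result of Müller (2013) is of this kind. It consists of an upper bound for equivariant estimators (her Theorem 1) and its attainment by trimmed estimators in two regression problems (her Theorems 6 and 8). These statements are Theorems 1, 3 and 4 below.

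Müller's proof of attainment has four stages. The transformations that enter the general upper bound are determined, separately for regression and for scatter. A lower bound is derived from the $d$-fullness of Vandev (1993) by a subsequence argument, following Müller and Neykov (2003). Then $d$-fullness is verified for squared residuals. Finally it is verified for the normal likelihood, by minimizing over each parameter in turn. Here three lemmas of a few lines each replace these stages. The proof also covers linear aspects of the regression parameter, for which Müller (2013) has to refer to a separate direct proof in Müller (1995). Moreover, it avoids a hypothesis of the $d$-fullness bound that the normal likelihood does not satisfy, see Section 5.2.

Several ingredients are known. Lemma 1 is the classical splitting of the sample, used for general groups by Davies and Gather (2005) and by Müller (2013). Rousseeuw (2005) phrases it, for affine equivariant location estimators, as the meeting of a set with its image. Our proof of Theorem 1 is a condensed form of that argument. Comparing a fit with the zero coefficient and counting the good observations it retains goes back to Rousseeuw (1984); see Raymaekers and Rousseeuw (2026) for a recent use. The largest number of observations on a hyperplane of the joint space of regressors and responses appears in the breakdown results of Agulló et al. (2008) and Kudraszow and Maronna (2011). The main simplification here is to read this number as a nonidentifiability parameter, so that the scale needs no analysis of its own. This leads to the transformations (4) and the inequalities (10).

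Section 2 fixes the definitions. The upper bound is proved in Section 3 and specialized to regression in Section 4. Section 5 contains the tools for lower bounds, and Section 6 shows that the bounds match.

## 2 Definitions

Let $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_N)^\top\in\mathscr Z^N$ be a sample and $\Theta$ a finite dimensional parameter space. For $M=0,\dots,N$, let $\mathscr Z_M(\mathbf Z)$ be the set of samples that differ from $\mathbf Z$ in at most $M$ positions.

A trimmed criterion can have several minimizers. As in Rousseeuw (2005), we therefore let an estimate $\widehat\theta(\mathbf Z)$ be a nonempty subset of $\Theta$. Ordinary estimators correspond to one-point sets. The values that can be reached by $M$ replacements form the set

$$K_M:=\bigcup_{\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)}\widehat\theta(\overline{\mathbf Z}),$$

which grows with $M$.

**Definition 1.** The breakdown point of $\widehat\theta$ at $\mathbf Z$, and its version for a pseudometric $d$ on $\Theta$, are

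$$\varepsilon^*(\widehat\theta,\mathbf Z):=\frac1N\min\{M;\ K_M\text{ lies in no compact subset of }\operatorname{int}(\Theta)\},$$

$$\varepsilon^*(\widehat\theta,\mathbf Z,d):=\frac1N\min\{M;\ \operatorname{diam}_d K_M=\infty\}.$$

For ordinary estimators these are Definitions 1 and 2 of Müller (2013), since $K_M$ has finite diameter if and only if its points have bounded distance from $\widehat\theta(\mathbf Z)$. For $D\in\{0,\dots,N\}$ we abbreviate

$$m(D):=\left\lfloor\frac{N-D+1}{2}\right\rfloor .$$

## 3 An Upper Bound for Equivariant Estimators

Let $\mathscr G$ be a group of transformations of $\mathscr Z$, acting on a sample through each observation. An estimator is *equivariant* if there are maps $h_g:\Theta\to\Theta$ with $\widehat\theta(g\mathbf Z)=h_g(\widehat\theta(\mathbf Z))$ for all $g\in\mathscr G$ and all samples $\mathbf Z$.

**Lemma 1.** *If $\widehat\theta$ is equivariant and $g\in\mathscr G$ fixes at least $D$ of the observations $\mathbf z_1,\dots,\mathbf z_N$, then $K_{m(D)}$ contains some point $\theta$ together with $h_g(\theta)$.*

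*Proof.* At most $N-D\le 2m(D)$ observations are moved by $g$. Split them into two parts of size at most $m(D)$. Let $\overline{\mathbf Z}$ arise from $\mathbf Z$ by applying $g^{-1}$ to the first part. Then $g\overline{\mathbf Z}$ arises from $\mathbf Z$ by applying $g$ to the second part. Both samples lie in $\mathscr Z_{m(D)}(\mathbf Z)$, so any $\theta\in\widehat\theta(\overline{\mathbf Z})$ will do. □

Set

$$\mathscr G_1:=\Big\{g\in\mathscr G;\ \lim_{k\to\infty}\inf_{\theta\in\Theta}d(\theta,h_{g^k}(\theta))=\infty\Big\},\qquad \Delta(\mathbf Z):=\max_{g\in\mathscr G_1}\operatorname{card}\{n;\ g(\mathbf z_n)=\mathbf z_n\}.$$

**Theorem 1 (Davies and Gather (2005), Müller (2013)).** *If $\widehat\theta$ is equivariant and $\mathscr G_1\neq\emptyset$, then every sample satisfies*

$$\varepsilon^*(\widehat\theta,\mathbf Z,d)\le\frac1N\left\lfloor\frac{N-\Delta(\mathbf Z)+1}{2}\right\rfloor .$$

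*Proof.* Some $g\in\mathscr G_1$, and hence each $g^k$, fixes at least $D=\Delta(\mathbf Z)$ observations. By Lemma 1, $\operatorname{diam}_dK_{m(D)}\ge\inf_\theta d(\theta,h_{g^k}(\theta))\to\infty$. □

## 4 Example: Upper Bounds in Regression

Consider the model $\mathbf y_n^\top=\mathbf x_n^\top\mathbf B+\mathbf e_n^\top$ with $\mathbf x_n\in\mathbb R^r$, $\mathbf y_n\in\mathbb R^p$ and $\mathbf B\in\mathbb R^{r\times p}$. The sample is the matrix $\mathbf Z=(\mathbf X,\mathbf Y)$ with rows $(\mathbf x_n^\top,\mathbf y_n^\top)$. A replacement may change both the regressor and the response. We use the nonidentifiability parameter of Müller (1995) for general matrices.

**Definition 2.** For $\mathbf W\in\mathbb R^{N\times k}$ with rows $\mathbf w_n^\top$ and $\mathbf 0\ne\mathbf L\in\mathbb R^{s\times k}$, set

$$\mathscr N_{\mathbf L}(\mathbf W):=\max\big\{\operatorname{card}\{n;\ \mathbf w_n^\top\mathbf v=0\};\ \mathbf v\in\mathbb R^k,\ \mathbf L\mathbf v\neq\mathbf 0\big\}.$$

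If $\mathbf L$ is the identity matrix, we write $\mathscr N(\mathbf W)$.

In the notation of Müller (2013), $\mathscr N_{\mathbf L}(\mathbf X)$ is $\mathscr N_\lambda(\mathbf X)$ and $\mathscr N(\mathbf X)$ is $\mathscr N_\beta(\mathbf X)$.

### 4.1 Linear aspects

An estimator $\widehat\Lambda$ of $\mathbf L\mathbf B\in\Theta=\mathbb R^{s\times p}$ is *translation equivariant* if replacing $\mathbf Y$ by $\mathbf Y+\mathbf X\mathbf C$ adds $\mathbf L\mathbf C$ to the estimate. Every such estimator satisfies

$$\varepsilon^*(\widehat\Lambda,\mathbf Z)\le m(D)/N\qquad\text{with }D=\mathscr N_{\mathbf L}(\mathbf X).\tag{1}$$

Indeed, let $\mathbf v$ attain the maximum defining $D$, and set $\mathbf C=(\mathbf v,\dots,\mathbf v)\in\mathbb R^{r\times p}$. The translation by $t\mathbf C$ fixes $D$ observations. By Lemma 1, for every $t>0$ the set $K_{m(D)}$ contains two points with difference $t\mathbf L\mathbf C$. Since $\mathbf L\mathbf C\neq\mathbf 0$, it is unbounded.

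### 4.2 Regression and scale

Now let $p=1$, $\mathbf Z=(\mathbf X,\mathbf y)$ and $\theta=(\beta,\sigma)\in\Theta=\mathbb R^r\times[0,\infty)$. Equivariance means here that replacing $\mathbf y$ by $c\mathbf y+\mathbf X\gamma$, with $c>0$, turns an estimate $(\beta,\sigma)$ into $(c\beta+\gamma,c\sigma)$. Müller's exact fit parameter is

$$\mathscr E:=\max_{\beta\in\mathbb R^r}\operatorname{card}\{n;\ y_n=\mathbf x_n^\top\beta\}.$$

A nonzero vector of $\mathbb R^{r+1}$ can be rescaled to $(\mathbf b^\top,a)^\top$, where either $a=0$ and $\mathbf b\ne\mathbf 0$, or $a=1$. These two cases give

$$\mathscr N(\mathbf Z)=\max\{\mathscr N(\mathbf X),\mathscr E\}.\tag{2}$$

Every equivariant estimator satisfies

$$\varepsilon^*((\widehat\beta,\widehat\sigma),\mathbf Z)\le m(D)/N\qquad\text{with }D=\mathscr N(\mathbf Z).\tag{3}$$

To see this, let $(\mathbf b^\top,a)^\top$, rescaled as above, attain the maximum defining $D$. For $t>0$, the transformation

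$$(\mathbf x,y)\longmapsto\big(\mathbf x,\ y+t(\mathbf x^\top\mathbf b+ay)\big)\tag{4}$$

fixes $D$ observations. By Lemma 1, $K_{m(D)}$ contains a point $(\beta,\sigma)$, depending on $t$, together with $((1+ta)\beta+t\mathbf b,\,(1+ta)\sigma)$. If $a=0$, the regression parts differ by $t\mathbf b$. If $a=1$, the scales differ by the factor $1+t$. No compact subset of $\mathbb R^r\times(0,\infty)$ contains such pairs for all $t>0$.

## 5 Lower Bounds for Trimmed Estimators

### 5.1 Trimmed sums of squares

Let $\|\cdot\|$ be the Frobenius norm, and let $\mathbf W_I$ consist of the rows of $\mathbf W$ with index in $I\subset\{1,\dots,N\}$.

**Lemma 2.** *For $\mathbf W$ and $\mathbf L$ as in Definition 2, there is $\kappa>0$ such that $\|\mathbf L\mathbf V\|\le\kappa\|\mathbf W_I\mathbf V\|$ for all matrices $\mathbf V$ with $k$ rows and all $I$ with $\operatorname{card}I>\mathscr N_{\mathbf L}(\mathbf W)$.*

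*Proof.* For such $I$, $\mathbf W_I\mathbf v=\mathbf 0$ implies $\mathbf L\mathbf v=\mathbf 0$. Hence $\mathbf L=\mathbf A^{(I)}\mathbf W_I$ for some matrix $\mathbf A^{(I)}$. Choose $\kappa$ at least as large as the finitely many numbers $\|\mathbf A^{(I)}\|$. □

For $h\in\{1,\dots,N\}$ put

$$Q(\mathbf Z,\mathbf B):=\min_{\operatorname{card}H=h}\|\mathbf Y_H-\mathbf X_H\mathbf B\|,$$

so that $Q^2$ is the sum of the $h$ smallest values of $\|\mathbf y_n-\mathbf B^\top\mathbf x_n\|^2$. The *least trimmed squares estimate* $\widehat{\mathbf B}_h(\mathbf Z)$ is the set of minimizers of $Q(\mathbf Z,\cdot)$. It is nonempty, because each of the finitely many least squares problems has a solution. We consider the trimming numbers

$$\left\lfloor\frac{N+D+1}{2}\right\rfloor\le h\le\left\lfloor\frac{N+D+2}{2}\right\rfloor,\quad\text{that is,}\quad D+m(D)\le h\le N-m(D)+1.\tag{5}$$

**Lemma 3.** *Assume (5) and $0\le M<m(D)$. For every $\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)$ and $\widehat{\mathbf B}\in\widehat{\mathbf B}_h(\overline{\mathbf Z})$ there is a set $I$ with $\operatorname{card}I>D$ and*

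$$\|\mathbf Y_I-\mathbf X_I\widehat{\mathbf B}\|\le Q(\overline{\mathbf Z},\widehat{\mathbf B})\le\|\mathbf Y\|.$$

*Proof.* Let $H$ attain the minimum in $Q(\overline{\mathbf Z},\widehat{\mathbf B})$, and let $I\subset H$ index its unchanged observations. Then $\operatorname{card}I\ge h-M>D$, and the first inequality holds. At least $N-M\ge h$ observations of the whole sample are unchanged, so $Q(\overline{\mathbf Z},\widehat{\mathbf B})\le Q(\overline{\mathbf Z},\mathbf 0)\le\|\mathbf Y\|$. □

### 5.2 Relation to $d$-fullness

This subsection is not used in Section 6. It shows that the same count also gives the general lower bound in Müller (2013, Theorem 4), without subsequences.

Let $q:\mathscr Z\times\Theta\to\mathbb R$, and let $q_{(h)}(\mathbf Z,\theta)$ be the $h$-th smallest of the numbers $q(\mathbf z_n,\theta)$. For an integer $d\ge1$, the functions $q(\mathbf z_n,\cdot)$ are *$d$-full* if each set

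$$\Theta_{I,c}:=\{\theta;\ q(\mathbf z_n,\theta)\le c\text{ for all }n\in I\},\qquad \operatorname{card}I=d,\ c\in\mathbb R,$$

lies in a compact subset of $\operatorname{int}(\Theta)$. Working with these sets is the idea of Vandev (1993) and Vandev and Neykov (1998). Suppose that $\widehat\theta$ minimizes a criterion $S$ such that, for constants $\alpha_1>0$ and $\alpha_2\in\mathbb R$,

$$\alpha_1q_{(h)}\le S\le\alpha_2q_{(h)}\quad\text{on }\mathscr Z^N\times\Theta.\tag{6}$$

(Müller writes $\alpha_1\ne0$, but positivity is needed, as $S=0$ with $q\ge0$ shows.)

**Theorem 2 (Müller and Neykov (2003)).** *Under (6) and $d$-fullness, $\varepsilon^*(\widehat\theta,\mathbf Z)\ge\frac1N\min\{N-h+1,\,h-d+1\}$.*

*Proof.* We may assume $M:=\min\{N-h,h-d\}\ge0$. Fix $\theta_0\in\Theta$, set $u=\max_n|q(\mathbf z_n,\theta_0)|$, and let $\overline{\mathbf Z}\in\mathscr Z_M(\mathbf Z)$. Since $M<h\le N-M$, we have $|q_{(h)}(\overline{\mathbf Z},\theta_0)|\le u$. By (6), every $\theta\in\widehat\theta(\overline{\mathbf Z})$ satisfies $q_{(h)}(\overline{\mathbf Z},\theta)\le c:=|\alpha_2|u/\alpha_1$. Thus $q(\mathbf z_n,\theta)\le c$ for at least $h-M\ge d$ original observations. Hence $K_M$ is covered by the finitely many sets $\Theta_{I,c}$. □

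The joint estimator of regression and scale minimizes the sum $S$ of the $h$ smallest values of

$$q(\mathbf z_n,\beta,\sigma)=\frac12\left(\frac{y_n-\mathbf x_n^\top\beta}{\sigma}\right)^2+\log\sigma .\tag{7}$$

For $h\ge2$ this criterion violates (6): if $\sigma=e^{-1/2}$, one residual is $0$ and all others equal $\sigma$, then $q_{(h)}=0$ while $S=-1/2$. So $d$-fullness of (7) does not by itself make Theorem 2 applicable. The proof in Section 6.2 does not use (6).

## 6 Example: Matching Bounds in Regression

### 6.1 Multivariate least trimmed squares

**Theorem 3 (Müller (1995, 2013)).** *Let $\mathbf 0\neq\mathbf L\in\mathbb R^{s\times r}$, and let $h$ satisfy (5) with $D=\mathscr N_{\mathbf L}(\mathbf X)$. Then*

$$\varepsilon^*(\mathbf L\widehat{\mathbf B}_h,\mathbf Z)=\frac1N\left\lfloor\frac{N-\mathscr N_{\mathbf L}(\mathbf X)+1}{2}\right\rfloor ,$$

*and no translation equivariant estimator has a larger breakdown point.*

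*Proof.* Replacing $(\mathbf Y,\mathbf B)$ by $(\mathbf Y+\mathbf X\mathbf C,\mathbf B+\mathbf C)$ leaves all residuals unchanged. So $\mathbf L\widehat{\mathbf B}_h$ is translation equivariant, and (1) gives the upper bound. After $M<m(D)$ replacements, Lemma 3 and Lemma 2 with $\mathbf W=\mathbf X$ show that every estimate satisfies

$$\|\mathbf L\widehat{\mathbf B}\|\le\kappa\|\mathbf X_I\widehat{\mathbf B}\|\le\kappa\big(\|\mathbf Y_I\|+\|\mathbf Y_I-\mathbf X_I\widehat{\mathbf B}\|\big)\le2\kappa\|\mathbf Y\|.\tag{8}$$

The right side depends only on $\mathbf L$ and the original sample, so $K_M$ is bounded. □

Theorem 6 of Müller (2013) is the case where $\mathbf L$ is the identity matrix.

### 6.2 Joint estimation of regression and scale

The sum of the $h$ smallest values of (7) is $Q(\mathbf Z,\beta)^2/(2\sigma^2)+h\log\sigma$. The trimmed estimate $(\widehat\beta,\widehat\sigma)_h$ therefore consists of the pairs

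$$\widehat\beta\in\widehat{\mathbf B}_h(\mathbf Z),\qquad\widehat\sigma=Q(\mathbf Z,\widehat\beta)/\sqrt h.\tag{9}$$

If $Q(\mathbf Z,\widehat\beta)=0$, the criterion tends to $-\infty$ as $\sigma\downarrow0$. Then (9) gives the boundary value $\widehat\sigma=0$, which counts as breakdown.

**Theorem 4 (Müller (2013)).** *Let $h$ satisfy (5) with $D=\max\{\mathscr N(\mathbf X),\mathscr E\}$. Then*

$$\varepsilon^*((\widehat\beta,\widehat\sigma)_h,\mathbf Z)=\frac1N\left\lfloor\frac{N-\max\{\mathscr N(\mathbf X),\mathscr E\}+1}{2}\right\rfloor ,$$

*and no equivariant estimator has a larger breakdown point.*

*Proof.* By (2), $D=\mathscr N(\mathbf Z)$. Replacing $(\mathbf y,\beta)$ by $(c\mathbf y+\mathbf X\gamma,c\beta+\gamma)$ multiplies all residuals by $c$. So (9) is equivariant, and (3) gives the upper bound.

Let $(\widehat\beta,\widehat\sigma)$ be an estimate after $M<m(D)$ replacements, and take $I$ from Lemma 3. Apply Lemma 2 with $\mathbf W=\mathbf Z$, with $\mathbf L$ the identity matrix, and with $\mathbf V=(-\widehat\beta^\top,1)^\top$. Since $\mathbf Z_I\mathbf V=\mathbf y_I-\mathbf X_I\widehat\beta$, the two lemmas give

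$$\sqrt{1+\|\widehat\beta\|^2}\ \le\ \kappa\,\|\mathbf y_I-\mathbf X_I\widehat\beta\|\ \le\ \kappa\sqrt h\,\widehat\sigma\ \le\ \kappa\,\|\mathbf y\|.\tag{10}$$

Hence $K_M$ lies in the compact subset of $\mathbb R^r\times(0,\infty)$ given by $\|\beta\|\le\kappa\|\mathbf y\|$ and $1/\kappa\le\sqrt h\,\sigma\le\|\mathbf y\|$. □

The bounds (8) and (10) hold for every minimizer, and (1) and (3) hold for every equivariant estimator. Theorems 3 and 4 therefore remain true under any equivariant rule for breaking ties. Equivariance of the rule, on which Müller's proof also relies, cannot be dropped. For example, let $N=2h$, $x_n=1$ and $y_n=0$ for all $n$, and select a minimizer of smallest absolute value. This estimate is still $0$ after any $m(0)=h$ replacements.
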